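# Exact Quadratic Maximization of Reachable Values in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the maximization of a quadratic function over the reachable values of a stable discrete-time affine system. The known exact methods inspect every time step up to a stopping rank, which can be exponential in the size of the data. We show that the cost is governed by another quantity: the number $m$ of lightly damped pairs of eigenvalues, which is at most half the dimension. For a convex objective, or for finitely many initial conditions, we give an algorithm that returns a list containing all the optimal time steps. For every fixed $m$, its expected running time is polynomial once the linear part of the objective is slightly perturbed. The system is not perturbed, and it may be nondiagonalizable and of any dimension. We also obtain a worst-case approximation scheme. For $m=0$ no perturbation is needed, whereas for $m=1$ the unperturbed problem is NP-hard in dimension two.

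## 1 Introduction

This paper deals with the time needed to maximize a quadratic function over the reachable values of a stable discrete-time affine system. With a convex objective, this computes a transient peak or proves that the system stays in an ellipsoid. With a concave objective, it proves that an ellipsoid is avoided. There is one quadratic program for each time step, or *rank*. The difficulty is to find a small family of ranks that certainly contains an optimal one.

Adjé [1], extending his work on diagonalizable systems [2], computes a stopping rank from a solution of the discrete Lyapunov equation and inspects all earlier ranks. He then lowers the stopping rank by choosing the solution well. No choice makes the method polynomial. In the running example of [1], the optimal rank itself has order $1/(1-\rho(A))$, where $\rho(A)$ is the spectral radius, and this is exponential in the bit size. Ahmadi and Günlük [3] meet the same obstacle in a related linear program. They obtain polynomial time when $\rho(A)$ is bounded away from one.

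Among algorithms free of this restriction, the nearest to ours is that of Li and Zhou [4]. In dimension $d$, it approximates $\sup_k\|A^k\|$ within a factor of about $\sqrt d$. They also show that a factor $d^{1/2-\varepsilon}$ is impossible in polynomial time unless P = NP. For linear recurrences of fixed order, Bacik, Ouaknine and Worrell [5] detect zeros in an exponentially long range in randomized polynomial time. Their $p$-adic method does not address inequalities, for which the procedure of [6] guesses the rank.

Our main result, Theorem 2, is an exact algorithm that does not enumerate the ranks. Its answer is always correct. If the linear part of the objective carries noise of relative size $\sigma$, its expected time is $\sigma^{-(m+1)/2}$ times a polynomial in the bit size, for each fixed $m$. In particular, the problem of [1] with a convex or linear objective has polynomial smoothed complexity, in the sense of Spielman and Teng [7], in every fixed dimension. Three worst-case results complete the picture:

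- an approximation scheme for all quadratic objectives (Theorem 1);
- exact polynomial time for $m=0$ (Theorem 3);
- NP-hardness for $m=1$ (Theorem 4).

Smoothed bounds in discrete optimization often rest on a large gap between the best and the second best solution [8]. Here this gap can be exponentially small for every objective. We instead cover the ranks by a few sets of lattice points and run a branch-and-bound whose bounds are integer programs in $m+1$ variables. A packing argument then shows that few cells survive on average at every depth.

Several ingredients have earlier sources. Combining local linearization with lattice algorithms follows Elkies [9]. The effect of second-order bounds near a nondegenerate continuous optimum is analyzed in [10]. The packing argument is a quantitative use of Minty's parametrization of monotone maps [11].

Section 2 fixes the problem and the model. Section 3 turns ranks into lattice points and derives the approximation scheme. Section 4 proves the main theorem, Section 5 compares it with the worst case, and Section 6 concludes.

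## 2 Background

### 2.1 Problem Formulation

An affine system becomes linear when the origin is moved to its fixed point [1, §2.2], so we study $x_{k+1}=Ax_k$. The data are $A\in\mathbb Q^{d\times d}$, a finite set $V\subset\mathbb Q^d$, a rational symmetric matrix $Q$ and a vector $q\in\mathbb R^d$. The initial set $X^{\rm in}$ is either $V$ or the polytope $\operatorname{conv}V$. We write
$$\mathcal R=\bigcup_{k\ge0}A^kX^{\rm in},\qquad f_q(y)=y^\intercal Qy+q^\intercal y,\qquad \nu_k=\max_{x\in X^{\rm in}}f_q(A^kx),\qquad \nu_{\rm opt}=\sup_{k\geq 0}\nu_k .$$
A rank $k$ is *optimal* if $\nu_k=\nu_{\rm opt}$.

The bit size of $(A,V,Q)$ is $L\ge2$, and $q$ is accessed through its binary digits. Time is counted in bit operations, and the constants in $O(\cdot)$ are absolute. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The Euclidean unit ball is $\mathbb B$.

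**Assumption 1.** We have $\rho(A)<1$, and $\mathcal R$ spans $\mathbb R^d$.

This assumption holds throughout. Its second part costs nothing, since we can restrict the data to the span of the vectors $A^kv$ with $k<d$ and $v\in V$.

As $\nu_k\to0$, we have $\nu_{\rm opt}\ge0$. The method of [1] requires a positive term $\nu_k$. In the same way, we take a threshold $\beta=2^{-n}$, with $n\geq 1$, as part of the input.

**Problem 1.** Compute $\nu_{\rm opt}$ within $\beta$, and a list of ranks that contains every optimal rank if $\nu_{\rm opt}\ge\beta$.

The ranks are written in binary. They are the natural exact output, since the rational number $\nu_{\rm opt}$ may have exponentially many digits.

### 2.2 Amplitude and Perturbed Objectives

Let $\mathcal H$ be the closed convex hull of $\mathcal R\cup-\mathcal R$. It is a symmetric convex body, and $A\mathcal H\subseteq\mathcal H$. Its polar is
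$$\mathcal H^\circ=\{\xi:\ |\xi^\intercal y|\le1\text{ for all }y\in\mathcal R\}.$$
The *amplitude* of the objective is
$$\|f_q\|_{\mathcal H}=\max_{y\in\mathcal H}|f_q(y)|=\max_{y\in\mathcal H}\big(|y^\intercal Qy|+|q^\intercal y|\big).$$
It equals $\nu_{\rm opt}$ when $Q\succeq0$ and either $q=0$ or $X^{\rm in}$ is symmetric.

The exact algorithms use the following hypothesis.

**Assumption 2.**

1. Either $Q\succeq0$ or $X^{\rm in}=V$.
2. We have $|y^\intercal Qy|\le1$ on $\mathcal H$, and $q\in\mathcal H^\circ$.

The first statement gives $\nu_k=\max_{v\in V}f_q(A^kv)$. The second is a choice of unit.

We call a random vector $q$ *$\sigma$-smooth* if it is uniform on a convex body $\Omega\subseteq\mathcal H^\circ$ that contains a translate of $\sigma\mathcal H^\circ$. The basic case is $\Omega=q_0+\sigma\mathcal H^\circ$. There an adversary chooses $A,V,Q,q_0$, and we add a linear form drawn uniformly among those that change no reachable value of the objective by more than $\sigma$. The definition does not depend on coordinates.

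### 2.3 Lightly Damped Eigenvalues

Fix an integer $R\ge1$. An eigenvalue $\lambda$ of $A$ is *lightly damped* if
$$|\operatorname{Im}\lambda|>R\,(1-|\lambda|).$$
Let $m$ be the number of distinct conjugate pairs of such eigenvalues. Our running times are polynomial in $R$, so $R$ may be increased to lower $m$. We always have $m\le d/2$.

### 2.4 Computational Tools

We use two classical facts.

**Integer programming** [12, 13]. A rational affine function can be maximized over the integer points of a rational polytope in $\mathbb R^r$, or emptiness detected, in time $r^{O(r)}$ times a polynomial in the bit size.

**Spectral computations** [14, 15]. The distinct eigenvalues of a rational matrix of size $L$ are at least $2^{-L^{O(1)}}$ apart, and its spectral projectors have norm at most $2^{L^{O(1)}}$. Both can be computed to $b$ bits in time $(Lb)^{O(1)}$. Rational linear inequalities in $\operatorname{Re}\lambda$, $\operatorname{Im}\lambda$ and $|\lambda|$ can be decided in polynomial time.

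We also use polynomial-time real root isolation, and polynomial-time approximation of elementary functions and of square roots of positive semidefinite matrices.

### 2.5 Running Example

The Jordan blocks studied in [1] have a real spectrum, so $m=0$. The discretized oscillator of [1] has $m=0$ for $R=2$.

For an example with $m=1$, identify $\mathbb R^2$ with $\mathbb C$. Let $V=\{1\}$ and let $A$ be multiplication by $\gamma e^{\mathrm i\theta}$, where $e^{\mathrm i\theta}=(3+4\mathrm i)/5$ and $\gamma<1$ is close to one. By Dirichlet's theorem, some $j\ge1$ satisfies $\|A^j-\operatorname{Id}\|=O(\sqrt{1-\gamma})$. Hence, for every objective of amplitude one, the two largest terms $\nu_k$ differ by $O(\sqrt{1-\gamma})$. An approximation with inverse polynomial accuracy therefore need not identify the optimal rank, even after a perturbation.

## 3 From Ranks to Lattice Points

### 3.1 Tools from the Lyapunov Equation

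The first lemma contains the decay estimate on which [1] and [3] rely.

**Lemma 1.** One can compute in polynomial time an integer $\kappa\le2^{L^{O(1)}}$ such that, for all $y$ and all $k'\ne k$,
$$\rho(A)\le1-\frac1{2\kappa},\qquad \|A^k\|\le\kappa e^{-k/(2\kappa)},\qquad |A^ky-A^{k'}y|\ge\frac{|A^ky|}{2\kappa^2}.$$

*Proof.* Solve $P-A^\intercal PA=\operatorname{Id}$ and put $\kappa=\lceil\operatorname{tr}P\rceil$. Then $\operatorname{Id}\preceq P\preceq\kappa\operatorname{Id}$, so $A$ contracts the norm $\|x\|_P=(x^\intercal Px)^{1/2}$ by the factor $1-1/(2\kappa)$. This gives the first two claims.

Let $x$ be the earlier of $A^ky$ and $A^{k'}y$. Their $P$-distance is at least $\|x\|_P/(2\kappa)\ge|A^ky|/(2\kappa)$. The third claim follows from $\|\cdot\|_P\le\kappa|\cdot|$. ∎

Next we remove the effect of badly conditioned coordinates.

**Lemma 2.** One can compute in polynomial time a rational change of coordinates and an integer $M\le L^{O(1)}$ such that $M^{-1}\mathbb B\subseteq\mathcal H\subseteq\mathbb B$ in the new coordinates.

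*Proof.* Fix $v\in V$. The sequences $s_i=\xi^\intercal A^iv$ form a shift-invariant space of dimension at most $d$. Restrict them to $\{0,\dots,k\}$. The orthogonal projector onto the resulting subspace of $\mathbb R^{k+1}$ has trace at most $d$, so one of its diagonal entries, say the $j$th, is at most $d/(k+1)$. Thus $s_j^2\le\frac d{k+1}\sum_{i\le k}s_i^2$ for every sequence of the space. Shifting by $k-j$ gives
$$s_k^2\le\frac d{k+1}\sum_{i=0}^{2k}s_i^2. \tag{1}$$
This is a discrete form of an inequality of Borwein and Erdélyi [16]; a related average is used in [4].

Let $h(\xi)=\sup_{k,v}|\xi^\intercal A^kv|$ be the support function of $\mathcal H$. For $T\ge2$, put
$$G_T=\frac1T\sum_{i\ge0}\Big(1-\frac1T\Big)^i\sum_{v\in V}(A^iv)(A^iv)^\intercal .$$
This matrix is the solution of a rational Lyapunov equation, and $\xi^\intercal G_T\xi\le|V|\,h(\xi)^2$. If $k+1<T\le2(k+1)$, then $(1-1/T)^i\ge1/16$ for $i\le2k$. So (1) gives $s_k^2\le32d\,\xi^\intercal G_T\xi$.

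The body $\mathcal H$ contains a basis of polynomial bit size, hence a ball of radius $2^{-L^{O(1)}}$. By Lemma 1, the supremum defining $h$ is attained at some $k<2^{t-1}$, for a computable $t\le L^{O(1)}$. The matrix $G=G_2+G_4+\dots+G_{2^t}$ therefore satisfies
$$\frac{h(\xi)^2}{32d}\le\xi^\intercal G\xi\le t\,|V|\,h(\xi)^2 .$$
Symmetric Gaussian elimination, with square roots rounded up to powers of two, gives a rational $S$ with $G\preceq SS^\intercal\preceq4G$. The coordinates $S^{-1}y/(6d)$ have the required property. ∎

In the rest of Sections 3 and 4 we work in these coordinates, and $\kappa$ refers to them. The data still have size $L^{O(1)}$. Since $A\mathcal H\subseteq\mathcal H$, for all $k\geq 0$ and $v\in V$ we have
$$\|A^k\|\le M,\qquad |A^kv|\le1,\qquad \mathbb B\subseteq\mathcal H^\circ\subseteq M\mathbb B. \tag{2}$$
In particular, repeated squaring with rounding computes $A^k$ to $b$ bits in time polynomial in $L$, $b$ and $\log k$, because each step multiplies the error by $O(M)$.

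The last lemma replaces diagonalizability.

**Lemma 3.** Let $B$ act on a Euclidean space of dimension at most $d$, with $\|B^k\|\le M$ for all $k\ge0$. Let $0<\tau\le1/2$. If all eigenvalues of $B$ lie within $\tau$ of $1$, then $\|B-\operatorname{Id}\|_F\le4dM\sqrt\tau$.

*Proof.* We may take the dimension to be $d$. Put
$$P=\tau\sum_{k\ge0}(1-\tau)^k(B^k)^\intercal B^k\preceq M^2\operatorname{Id},\qquad C=P^{1/2}BP^{-1/2}.$$
The identity $P-(1-\tau)B^\intercal PB=\tau\operatorname{Id}$ gives
$$(1-\tau)\|C\|_F^2=d-\tau\operatorname{tr}P^{-1}.$$
By Schur's inequality, $\|C\|_F^2\ge d(1-\tau)^2$. Hence $\operatorname{tr}P^{-1}\le3d$.

The same identity gives $\|C\|_F^2\le d(1+2\tau)$, and we have $\operatorname{tr}C\ge d(1-\tau)$. So $\|C-\operatorname{Id}\|_F^2\le4d\tau$. Conjugating back multiplies the norm by at most $M\sqrt{3d}$. ∎

### 3.2 The Decomposition into Blocks

A *block* consists of:

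- the set $Z$ of integer points $z=(z_0,\dots,z_m)$ of a rational polytope, with a base point $\bar z\in Z$;
- a rank function, either $k(z)=2z_0$ or $k(z)=2z_0+1$;
- a rational $d\times d$ matrix $\tilde A$ and a rational affine map $N$ from $\mathbb R^{m+1}$ to the commutative algebra $\mathbb R[\tilde A]$, with $N(\bar z)=0$.

**Proposition 1.** Let $b$ and $1/\alpha$ be positive integers. In time $(L/\alpha)^{O(m+1)}(bR)^{O(1)}$ one can compute integers $K,p$ with $p+\log K\le(Lb)^{O(1)}$, and a list of blocks, such that:

1. $\|A^k\|\le2^{-b}$ for all $k\ge K$;
2. the ranks of the blocks are exactly the integers of $[2p,K)$;
3. in every block, for all $z\in Z$,
$$\|N(z)\|_F\le\alpha\qquad\text{and}\qquad\big\|A^{k(z)}-e^{N(z)}A^{k(\bar z)}\big\|\le2^{-b}.$$

Each block has bit size polynomial in $L$, $b$ and $\log(R/\alpha)$.

*Proof.* Lemma 1 gives a power of two $K$ satisfying the first statement. We take $p\ge d$ to be a power of two, fixed in Step 1. We treat separately each window $[T,2T)$, where $T$ is a power of two with $2p\le T<K$.

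*Step 1: removal of the fast eigenvalues.* Call $\lambda$ *slow* if $|\lambda|\ge1-p/T$. Let $\Pi$ be the sum of the spectral projectors $\Pi_\lambda$ of the slow eigenvalues. It is real, and we denote its range by $E$.

If $\lambda$ is not slow and $k$ lies in the window, the binomial expansion of $(\lambda+(A-\lambda))^k\Pi_\lambda$ gives
$$\|A^k\Pi_\lambda\|\le2^{L^{O(1)}}K^d|\lambda|^{k-d}\le2^{L^{O(1)}}K^de^{-p/2}.$$
So we can fix $p\le(Lb)^{O(1)}$, the same for all windows, such that
$$\|A^k(\operatorname{Id}-\Pi)\|\le2^{-b-3}\qquad(T\le k<2T). \tag{3}$$

*Step 2: logarithms.* Slow eigenvalues have modulus at least $1/2$. Near a slow $\lambda$, let $\ell(w)$ be the principal logarithm of $w$ if $\operatorname{Re}\lambda\ge0$, and of $-w$ otherwise. Then
$$|\operatorname{Re}\ell(\lambda)|\le2p/T,\qquad |\operatorname{Im}\ell(\lambda)|\le\pi|\operatorname{Im}\lambda|.$$
In particular, $|\ell(\lambda)|\le6Rp/T$ if $\lambda$ is not lightly damped.

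Let $\lambda_1,\lambda_2,\dots$ be the slow, lightly damped eigenvalues in the upper half-plane, and put $\theta_i=\operatorname{Im}\ell(\lambda_i)$. If there are fewer than $m$ of them, the unused coordinates $z_i$ are fixed to zero.

By Hermite interpolation, take polynomials $g_0,g_1,\dots$ of degree at most $d^2$ that vanish at $0$ and match the following functions, with multiplicity $d$, at every slow eigenvalue:

- for $g_0$, the function $\ell$;
- for $g_i$, the locally constant function equal to $2\pi\mathrm i$ near $\lambda_i$, to $-2\pi\mathrm i$ near $\bar\lambda_i$, and to $0$ near the other slow eigenvalues.

By conjugation symmetry these polynomials can be taken real. For every even $j$ and all integers $j_i$,
$$\exp\Big(jg_0(A)-\sum_{i\geq 1}j_ig_i(A)\Big)=A^j\quad\text{on }E. \tag{4}$$

*Step 3: the blocks.* Put $\tau=(\alpha/(16dM))^2$, and choose rationals $\omega_i$ within $\tau/(100K)$ of $\theta_i/2\pi$. Split $[T,2T-1]$ into $12Rp/\tau$ equal closed intervals, and $[0,1]$ into $100/\tau$ equal closed intervals.

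A set $Z$ is specified by the parity of $k(z)$, an interval of the first family containing $k(z)$, and, for each $i\geq 1$, an interval of the second family containing $k(z)\omega_i-z_i$. These sets cover all ranks of the window. Integer programming removes the empty ones and finds a point $\bar z$ in each of the others.

For $z\in Z$, put
$$g_z=(k(z)-k(\bar z))\,g_0-\sum_{i\ge1}(z_i-\bar z_i)\,g_i .$$
If a slow $\lambda$ is not lightly damped, then $|g_z(\lambda)|\le\tau/2$. At $\lambda_i$ and $\bar\lambda_i$, the real part of $g_z$ is at most $\tau/6$ in absolute value, and the imaginary part at most $2\pi\tau/50$. So all eigenvalues of $g_z(A)|_E$ have modulus at most $\tau/2$.

By (4), the operator $B=A^{|k(z)-k(\bar z)|}|_E$ is the exponential of $\pm g_z(A)|_E$, and its eigenvalues lie within $\tau$ of $1$. Lemma 3 and (2) give $\|B-\operatorname{Id}\|_F\le\alpha/4$. Since its eigenvalues are small, $\pm g_z(A)|_E$ is the principal logarithm of $B$. The logarithmic series yields
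$$\|g_z(A)|_E\|_F\le\alpha/2.$$

Let $W$ be the orthogonal projector onto $E$. As $g_z(0)=0$ and $E$ is invariant, we can set
$$N(z)=g_z(AW)=g_z(A)W.$$
Then $\|N(z)\|_F\le\alpha/2$ and $A^{k(z)}\Pi=e^{N(z)}A^{k(\bar z)}\Pi$. By (3), the error in the third statement is at most $(1+e)2^{-b-3}$.

*Step 4: rounding.* The separation of the eigenvalues shows that the coefficients of the $g_i$ are bounded by $2^{L^{O(1)}}$ and can be approximated in polynomial time. So can $W$: the nonzero singular values of a projector are at least one, so $\Pi\Pi^\intercal(\Pi\Pi^\intercal+t\operatorname{Id})^{-1}$ is within $t$ of $W$.

Round the coefficients of the $g_i$, and round $AW$ to a rational matrix $\tilde A$. The coordinates of $z$ are $O(K)$. Hence polynomially many bits change $N(z)$ by at most $\min\{\alpha/2,\,2^{-b-3}/M\}$ in Frobenius norm. The rounded map takes its values in $\mathbb R[\tilde A]$, and the error is now at most $(1+2e)2^{-b-3}\le2^{-b}$.

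Each window produces at most $(24Rp/\tau)(100/\tau)^m$ blocks, which gives the running time. ∎

**Example 1.** In the running example, while the eigenvalue is slow, $N(z)$ is, up to rounding, multiplication by
$$(k(z)-k(\bar z))(\ln\gamma+\mathrm i\theta)-2\pi\mathrm i\,(z_1-\bar z_1).$$
A block is thus a small piece of the spiral, which becomes a piece of a planar lattice in logarithmic coordinates.

### 3.3 An Approximation Scheme

**Theorem 1.** Let $0<\varepsilon<1$. In time $(L/\varepsilon)^{O(m+1)}R^{O(1)}$ one can compute a set $\mathcal K$ of ranks such that every $k\ge0$ has some $s\in\mathcal K$ with $(A^k-A^s)\mathcal H\subseteq\varepsilon\mathcal H$. For every quadratic objective, convex or not,
$$\max_{s\in\mathcal K}\nu_s\ge\nu_{\rm opt}-5\varepsilon\|f_q\|_{\mathcal H}.$$

*Proof.* Apply Proposition 1 with $1/\alpha=\lceil4M^2/\varepsilon\rceil$ and $b=\lceil\log_2(2M/\varepsilon)\rceil$. Let $\mathcal K$ consist of the ranks below $2p$, the rank $K$, and the base ranks $k(\bar z)$. Every $A^k$ is within $\varepsilon/M$ of some $A^s$ with $s\in\mathcal K$. Lemma 2 gives the inclusion.

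By polarization, $|y^\intercal Qy'|\le2\|f_q\|_{\mathcal H}$ for $y,y'\in\mathcal H$. If moreover $y-y'\in\varepsilon\mathcal H$, then
$$|f_q(y)-f_q(y')|=|(y-y')^\intercal(Q(y+y')+q)|\le5\varepsilon\|f_q\|_{\mathcal H}.$$
Apply this to $y=A^kx$ and $y'=A^sx$, for $x\in X^{\rm in}$. ∎

Taking for $V$ the standard basis of the original coordinates gives, for fixed $m$, a fully polynomial approximation scheme for $\sup_k\|A^k\|$. By the hardness result of [4], the restriction on $m$ cannot be dropped unless P = NP.

## 4 The Extraction of the Optimal Ranks

**Theorem 2.** Under Assumption 2, there is a deterministic algorithm that solves Problem 1 for every $q\in\mathcal H^\circ$. If $q$ is $\sigma$-smooth, then:

1. its expected running time is at most
$$\sigma^{-(m+1)/2}\,L^{O(m+1)}\,(nR)^{O(1)};$$
2. with probability at least $1-\beta/\sigma$, the returned list has at most $|V|$ elements.

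The algorithm does not use $\sigma$. For a single initial condition with $\nu_{\rm opt}\ge\beta$, the second statement says that it returns the optimal rank alone.

Assumption 2 and Lemma 2 give $\|Q\|\le M^2$ and $|q|\le M$. Hence
$$|f_q(y)|\le2M^2|y|\ \text{ on }\mathbb B,\qquad |\nabla f_q|\le5M^2\ \text{ on }2\mathbb B. \tag{5}$$
Put $\varsigma=\beta/(8M^2\kappa^2)$. By (5) and Lemma 1, for $v\in V$,
$$f_q(A^kv)\ge\beta/2\ \text{ and }\ k'\ne k\quad\Longrightarrow\quad|A^kv-A^{k'}v|\ge\varsigma. \tag{6}$$

Let $\delta_*$ be the largest power of $1/2$ with $3\delta_*<\varsigma$, and put $\eta=\delta_*^2/10$. We apply Proposition 1 with $\alpha=1/(4d)$ and $b=\lceil\log_2(4/\eta)\rceil$.

Until Subsection 4.4, fix a block and a vector $v\in V$. Choose a rational $y_0\in\mathbb B$ within $2^{-b}$ of $A^{k(\bar z)}v$, and put
$$y(z)=e^{N(z)}y_0,\qquad F(z)=f_q(A^{k(z)}v).$$
Then
$$|A^{k(z)}v-y(z)|\le\eta,\qquad |F(z)-f_q(y(z))|\le5M^2\eta\qquad(z\in Z). \tag{7}$$

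### 4.1 A Seminorm Adapted to the Trajectory

The modes of $y_0$ may have exponentially different sizes. Turning a mode of size $w$ by an angle $\varphi$ creates a linearization error of order $w\varphi^2$. The following construction expresses this weighting without using eigenvectors.

Equip $\mathcal A=\mathbb R[\tilde A]$ with the Frobenius inner product. Its dimension is at most $d$. The singular value decomposition of $\mathcal T:B\mapsto By_0$ gives an orthonormal basis $(B_i)$ of $\mathcal A$, orthonormal vectors $e_i\in\mathbb R^d$ and numbers $w_i\in[0,1]$ such that $B_iy_0=w_ie_i$. For $B=\sum b_iB_i$ and $B'=\sum b'_iB_i$, define
$$[B,B']=\sum_iw_ib_ib'_i,\qquad[B]=[B,B]^{1/2},\qquad U(B)=\sum_ib_ie_i .$$

**Lemma 4.** For all $B,B',S\in\mathcal A$:

1. $|U(B)|=\|B\|_F$ and $U(B)^\intercal B'y_0=[B,B']$;
2. $|By_0|\le[B]\le\|B\|_F$;
3. $|B^2y_0|\le d\,[B]^2$;
4. $[SB]\le\sqrt d\,\|S\|\,[B]$.

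*Proof.* (*1*) and (*2*) follow from the definitions.

(*3*) By commutativity, $|B_iB_jy_0|\le\min\{w_i,w_j\}\le\sqrt{w_iw_j}$. Hence $|B^2y_0|\le(\sum_i\sqrt{w_i}\,|b_i|)^2\le d[B]^2$.

(*4*) By (*1*), $[SB_i]^2\le\|SB_i\|_F\,|SB_iy_0|\le\|S\|^2w_i$. Hence $[SB]\le\|S\|\sum_i\sqrt{w_i}\,|b_i|\le\sqrt d\,\|S\|[B]$. ∎

We have $[B,B']=\langle B,(\mathcal T^*\mathcal T)^{1/2}B'\rangle_F$, and $\mathcal A$ has a rational basis that can be orthogonalized exactly. So the Gram matrix of the linear part of $N$, for $[\cdot,\cdot]$, can be approximated in polynomial time. Rounding its square root gives a rational affine map $u:\mathbb R^{m+1}\to\mathbb R^{m+1}$ with $u(\bar z)=0$ and
$$\Big|\,|u(z)-u(z')|-[N(z)-N(z')]\,\Big|\le\eta\qquad(z,z'\in Z). \tag{8}$$
In particular, $|u(z)|\le1$ on $Z$.

### 4.2 The Algorithm on One Block

Let $\delta\in\{1,\frac12,\dots,\delta_*\}$. Tile $\mathbb R^{m+1}$ by the standard grid of closed cubes of side $\delta/(2m+2)$. The *cell of level $\delta$* attached to a cube is the set $C$ of points $z\in Z$ whose image $u(z)$ lies in the cube, provided this set is nonempty. By (8),
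$$[N(z)-N(z')]\le\delta\qquad(z,z'\in C). \tag{9}$$
Integer programming selects a point $z_C\in C$. The cells, the points $z_C$ and the map $U$ do not depend on $q$.

Put $\Gamma=10dM^2$.

**Lemma 5.** Let $C$ be a cell of level $\delta$. One can compute in polynomial time a rational affine function $a_C$ such that, for all $z\in C$,
$$|F(z)-a_C(z)|\le\Gamma\delta^2\qquad\text{and}\qquad|A^{k(z)}v-A^{k(z_C)}v|\le3\delta .$$

*Proof.* Put $\Delta=N(z)-N(z_C)$ and $g(t)=e^{N(z_C)+t\Delta}y_0$ for $0\le t\le1$. The exponent has norm at most $\alpha$, and all these matrices commute. Lemma 4 and (9) give
$$|g|\le2,\qquad|g'|\le2\delta,\qquad|g''|\le2d\delta^2 .$$
The second inequality of the lemma follows from this and (7).

By (5), $|(f_q\circ g)''|\le8M^2\delta^2+10dM^2\delta^2\le18dM^2\delta^2$. So $f_q(y(z))$ is within $9dM^2\delta^2$ of
$$f_q(y(z_C))+\nabla f_q(y(z_C))^\intercal\,(N(z)-N(z_C))\,y(z_C),$$
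which is affine in $z$. Let $a_C$ be a rounding of this function with error at most $M^2\delta^2/2$ on $Z$. By (7), replacing $f_q(y(z))$ by $F(z)$ adds at most $M^2\delta^2/2$. ∎

**Algorithm 1.** Start with $\delta=1$ and all cells of that level.

1. For each current cell $C$, compute $\mu_C=\max_{z\in C}a_C(z)$ by integer programming.
2. Keep the cells with $\mu_C\ge\max_{C'}\mu_{C'}-2\Gamma\delta^2$.
3. If $\delta=\delta_*$, return the pairs $(k(z_C),v)$ of the kept cells.
4. Otherwise halve $\delta$, split the cube of each kept cell into $2^{m+1}$ cubes, and return to Step 1 with the cells they define.

**Proposition 2.** At every level $\delta$:

1. every maximizer of $F$ on $Z$ lies in a kept cell;
2. every kept cell $C$ satisfies
$$\max_{z\in C}f_q(y(z))\ge\max_{z\in Z}f_q(y(z))-5\Gamma\delta^2. \tag{10}$$

*Proof.* Let $F^*=\max_ZF$.

(*1*) By induction, each maximizer lies in a current cell $C$. Lemma 5 gives $\mu_C\ge F^*-\Gamma\delta^2$, and $\mu_{C'}\le F^*+\Gamma\delta^2$ for every current cell $C'$. So $C$ is kept.

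(*2*) A kept cell has $\mu_C\ge F^*-3\Gamma\delta^2$, hence $\max_CF\ge F^*-4\Gamma\delta^2$. We conclude by (7). ∎

### 4.3 The Expected Number of Cells

The next bound is the key to Theorem 2, because it does not depend on the level.

**Proposition 3.** Let $q$ be $\sigma$-smooth. At every level $\delta$, the expected number of cells satisfying (10) is at most $e\Lambda$, where
$$\Lambda=\left(\frac{86\,(m+1)\,dM}{\sqrt\sigma}\right)^{m+1}.$$

*Proof.* For each cell $C$ of level $\delta$, whether or not the algorithm visits it, let $\Omega_C$ be the set of $q\in\Omega$ for which (10) holds. Put $r=\sigma/d$ and consider the translates
$$\Omega_C'=\Omega_C+r\,U(N(z_C)).$$
We show that no point lies in more than $\Lambda$ of them.

Suppose that $\Omega'_{C_1}$ and $\Omega'_{C_2}$ meet, and put $D=N(z_{C_1})-N(z_{C_2})$. There are $q_1\in\Omega_{C_1}$ and $q_2\in\Omega_{C_2}$ with $q_1-q_2=-rU(D)$. By (10), there are $z\in C_1$ and $z'\in C_2$ such that
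$$f_{q_1}(y(z))\ge f_{q_1}(y(z'))-5\Gamma\delta^2,\qquad f_{q_2}(y(z'))\ge f_{q_2}(y(z))-5\Gamma\delta^2 .$$
When we add these inequalities, the quadratic terms cancel:
$$(q_1-q_2)^\intercal(y(z)-y(z'))\ge-10\Gamma\delta^2 .$$
Put $Y=e^{N(z)}-e^{N(z')}\in\mathcal A$. By the first statement of Lemma 4, this reads
$$r\,[D,Y]\le10\Gamma\delta^2. \tag{11}$$

We now compare $Y$ with $D$. Let $D'=N(z)-N(z')$. By (9), $[D'-D]\le2\delta$. By commutativity,
$$Y=D'+SD',\qquad S=\int_0^1\big(e^{N(z')+tD'}-\operatorname{Id}\big)\,dt,\qquad\|S\|\le e^\alpha-1\le\frac1{2d}.$$
The fourth statement of Lemma 4 gives $[SD']\le[D']/2$. Therefore $[Y-D]\le[D]/2+3\delta$, and by the Cauchy–Schwarz inequality,
$$[D,Y]\ge\tfrac12[D]^2-3\delta[D].$$
Either $[D]\le12\delta$, or the right-hand side is at least $[D]^2/4$ and (11) applies. In both cases,
$$[D]\le\frac{20\,dM\,\delta}{\sqrt\sigma}.$$

By (8), the cube of $C_2$ meets the ball of radius $21dM\delta/\sqrt\sigma$ centered at $u(z_{C_1})$. The cubes have side $\delta/(2m+2)$, so at most $\Lambda$ of them meet this ball. This proves the bound on the overlap.

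Finally, $|U(N(z_C))|\le1$, so all the translates lie in $\Omega+r\mathbb B$. By (2), the convex body $\Omega$ contains a ball of radius $\sigma$. Hence $\Omega+r\mathbb B$ lies in a translate of $(1+1/d)\Omega$, and
$$\sum_C\operatorname{vol}\Omega_C=\sum_C\operatorname{vol}\Omega'_C\le\Lambda\Big(1+\frac1d\Big)^d\operatorname{vol}\Omega\le e\Lambda\operatorname{vol}\Omega .$$
Dividing by $\operatorname{vol}\Omega$ gives the result. ∎

### 4.4 Proof of Theorem 2

Collect the pairs $(k,v)$ with $k<\min\{2p,K\}$ and $v\in V$, together with the pairs returned by Algorithm 1 for all blocks and all $v\in V$. Evaluate $f_q(A^kv)$ for each pair within
$$\zeta=\frac{\beta\varsigma}{4d\,|V|\,K^2}.$$
Let $\hat\nu$ be the largest computed value. Return $\max\{\hat\nu,0\}$, and the ranks of the pairs whose computed value is at least $\max\{\beta-\zeta,\ \hat\nu-2\zeta\}$.

*Correctness.* Suppose that $f_q(A^kv)=\nu_{\rm opt}\ge\beta$. Then $k<K$, by (5) and Proposition 1. If $k<2p$, the pair is collected.

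Otherwise $k=k(z)$ in some block, and $z$ maximizes $F$ on that block. By Proposition 2, $z$ lies in a kept cell $C$ of level $\delta_*$. Lemma 5 gives $|A^kv-A^{k(z_C)}v|<\varsigma$, so $k(z_C)=k$ by (6).

Thus every optimal pair is collected and passes the final test, and $|\hat\nu-\nu_{\rm opt}|\le\zeta$. If instead $\nu_{\rm opt}<\beta$, the returned value lies in $[0,\nu_{\rm opt}+\zeta]$, so it is again within $\beta$ of $\nu_{\rm opt}$.

*Running time.* There are $L^{O(m+1)}(nR)^{O(1)}$ runs of Algorithm 1, each with $(Ln)^{O(1)}$ levels. The first level examines at most $(4m+6)^{m+1}$ cubes. By Propositions 2 and 3, each later level examines at most $2^{m+1}e\Lambda$ cubes in expectation. A cube costs two integer programs of polynomial size in $m+1$ variables, and each final evaluation takes polynomial time. Since $m,d,M\le L^{O(1)}$, the first statement follows.

*Length of the list.* Suppose that $(k,v)$ and $(k',v)$ both pass the final test, with $k\ne k'$. Their true values are at least $\beta/2$ and differ by at most $4\zeta$. By (6), their states are at least $\varsigma$ apart. So $q$ lies in a slab of width at most $8\zeta/\varsigma$, determined by $(v,k,k')$.

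The body $\Omega$ has width at least $2\sigma$ in every direction. Taking the two cones over a hyperplane section shows that each section has measure at most $d\operatorname{vol}\Omega/(2\sigma)$. The slab therefore has probability at most $4d\zeta/(\varsigma\sigma)$. A union bound over at most $|V|K^2$ triples gives $\beta/\sigma$. ∎

## 5 Comparison with the Worst Case

### 5.1 No Lightly Damped Pair

**Theorem 3.** Under Assumption 2, if $m=0$, Problem 1 can be solved in time $(LnR)^{O(1)}$ for every $q\in\mathcal H^\circ$.

*Proof.* We use the coordinates of Lemma 2. Put $d'=d+d^2$ and $\varepsilon=\beta(4\kappa)^{-d'}/8$. Apply Proposition 1 with $\alpha=1/(4d)$ and $b=\lceil\log_2(40M^2/\varepsilon)\rceil$. As before, ranks $k\geq K$ have $\nu_k<\beta$.

Each $Z$ is now an interval of integers. Fix a block and $v\in V$, and define $y(z)$ and $F(z)$ as in Section 4. Truncating the series of $e^{N(z)}$ and rounding gives a rational polynomial $g$, of polynomial degree and size, with $|F-g|\le\varepsilon$ on $Z$. Root isolation computes $g^*=\max_Zg$ and the set
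$$Z^*=\{z\in Z:\ g(z)\ge\max\{g^*,\beta\}-2\varepsilon\},$$
as a union of at most $\deg g+1$ intervals. This set contains every $z$ with $F(z)=\nu_{\rm opt}\ge\beta$. If it is nonempty, then $g^*\ge\beta/2$ and $|F-g^*|\le3\varepsilon$ on it.

We claim that these intervals are short. Let $\chi=\sum_i\chi_iX^i$ be the characteristic polynomial of $A^2\oplus(A^2\otimes A^2)$, which has degree $d'$. The sequence $F$ satisfies the recurrence defined by $\chi$. By Lemma 1, $\sum_i|\chi_i|\le2^{d'}$ and $|\chi(1)|\ge(2\kappa)^{-d'}$. If $z,\dots,z+d'$ all belonged to $Z^*$, we would have
$$0=\Big|\sum_i\chi_iF(z+i)\Big|\ge(2\kappa)^{-d'}\frac\beta2-3\varepsilon\,2^{d'}>0 .$$
So $|Z^*|\le d'(\deg g+1)$. Return the ranks of all these sets and the ranks below $2p$. Evaluating them gives $\nu_{\rm opt}$ within $\beta$, as in Subsection 4.4. ∎

Theorem 3 covers every system with a real spectrum, in any dimension, and both planar examples of [1].

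### 5.2 One Lightly Damped Pair

Manders and Adleman [17] proved that it is NP-complete to decide, given positive integers $a,b,c$, whether $ax^2+by=c$ has a solution in nonnegative integers. Their theorem is the usual source of hardness for integer polynomial optimization in fixed dimension [18]. We place both unknowns in a single rank.

**Theorem 4.** Computing $\nu_{\rm opt}$ within $2^{-n}$, with $n$ in unary, is NP-hard. This holds for $d=2$, hence $m\le1$, with one initial condition, a concave rational objective and $\nu_0>0$.

*Proof.* Put
$$J=100abc,\qquad h=\frac{2\pi^2}{aJ^2},\qquad\lambda=\exp\Big(\frac{-hb+2\pi\mathrm i}J\Big),\qquad t=e^{-hc}.$$
Write each rank as $k=x+Jy$, with integers $-J/2<x\le J/2$ and $y\ge0$. The angle $\varphi=2\pi x/J$ satisfies $\varphi^2/2=hax^2$. When $\cos\varphi>0$, define
$$\psi_k=-\frac1h\ln\operatorname{Re}\lambda^k=\frac{bk}J-\frac1h\ln\cos\varphi\ \ge\ ax^2 .$$
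If $ax^2\le c$, then $|\varphi|\le1$ and $0\le-\ln\cos\varphi-\varphi^2/2\le\varphi^4$. In that case,
$$|\psi_k-ax^2-by|\le\frac{b|x|}J+\frac{\varphi^4}h\le\frac1{100}+\frac{8\pi^2c^2}{J^2}<\frac1{50}. \tag{12}$$

A solution of the equation therefore gives a rank with $|\operatorname{Re}\lambda^k-t|\le h/50$. Conversely, if $|\psi_k-c|<1/2$, then $ax^2\le c$, and (12) forces $ax^2+by=c$. So, if there is no solution, every rank has $\operatorname{Re}\lambda^k\le0$ or $|\psi_k-c|\ge1/2$. Since $hc\le1/500$, this gives
$$|\operatorname{Re}\lambda^k-t|\ge t\,(1-e^{-h/2})\ge h/3 .$$

Choose a rational $\tilde t$ within $h/100$ of $t$. Choose $\tilde\lambda\in\mathbb Q(\mathrm i)$ with $|\tilde\lambda|\le|\lambda|$ and $|\tilde\lambda-\lambda|\le h(1-|\lambda|)/100$. Both can be computed in polynomial time. For all $k$,
$$|\tilde\lambda^k-\lambda^k|\le k|\lambda|^{k-1}|\tilde\lambda-\lambda|\le h/100 .$$
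Let $A$ be multiplication by $\tilde\lambda$ on $\mathbb C=\mathbb R^2$, let $V=\{1\}$, and take the objective $w\mapsto2\tilde t\operatorname{Re}w-(\operatorname{Re}w)^2$. Then
$$\nu_k=\tilde t^{\,2}-(\operatorname{Re}\tilde\lambda^k-\tilde t\,)^2,\qquad\nu_0>0 .$$
If the equation has a solution, then $\nu_{\rm opt}\ge\tilde t^{\,2}-h^2/625$. Otherwise $\nu_{\rm opt}\le\tilde t^{\,2}-h^2/16$. Polynomially many bits of $\nu_{\rm opt}$ separate the two cases. ∎

**Remark 1.** After division of the objective by $3$, these instances satisfy Assumption 2. The gap persists when $q$ is drawn from a square of side at most $h^2/1000$, and such a draw is $\sigma$-smooth with $\log(1/\sigma)$ polynomial. So the dependence on $\sigma$ in Theorem 2 cannot be made polynomial in $\log(1/\sigma)$ unless NP = ZPP.

## 6 Conclusion and Future Works

When the number of lightly damped pairs is bounded, and in particular in every fixed dimension, the ranks up to the stopping rank need not be enumerated. Polynomially many quadratic programs approximate the optimum for all objectives at once. For convex objectives, the optimal ranks are extracted in expected polynomial time under a small perturbation. The perturbation is unnecessary without lightly damped pairs, and one pair already makes the general problem NP-hard.

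Three limitations remain. Theorem 2 does not cover nonconvex objectives over a polytope, whose maximum may lie inside a face. The initial polytope is given by its vertices. Finally, we do not decide whether $\nu_{\rm opt}$ is positive below the threshold $\beta$, a question that contains the Positivity Problem [6]. The algorithms have not been implemented, and we have not optimized the polynomial factors.
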